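# A Tight Budget–Memory Trade-off for Adaptive Pricing in Federated Learning with Randomized Client Participation

Claude

*Autonomous unpublished manuscript*

**Abstract**—In federated learning (FL) with randomized participation, a server buys participation probabilities from $N$ clients under a budget. Luo et al. set constant prices by minimizing a convergence upper bound for one training algorithm. We determine how much any other algorithm and any adaptive prices can gain, as a function of the number $S$ of bits that the server keeps between rounds. We consider smooth, strongly convex losses with noisy gradients. The clients are stateless and comparable, with quadratic costs and no intrinsic value for the model. The results need a dimension at least logarithmic in $N$, a domain of moderate radius, enough rounds, and enough memory to hold a few models. For a normalized budget $\bar B\le N$, the best possible improvement over the Stackelberg guarantee is a factor of order $\max\{1,\chi\sqrt{W/N}\}$. Here $W=\min\{N,S+\bar B\}$, and $\chi$ is the ratio of the squared gradient bound to the noise variance of one local update. Prices fixed in advance attain this factor. When $W=o(N/\chi^2)$, and under slightly stronger conditions on the dimension and the domain, the constant prices of Luo et al. are optimal within a factor $1+o(1)$.

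## I. Introduction

Clients in federated learning (FL) decide for themselves when to train, so a server often has to pay them. Luo, Feng, Wang, Huang and Tassiulas [1] model this as a Stackelberg game. The server posts a price for each client $n$. The client chooses a participation probability $q_n$ at cost $c_nq_n^2$, and the server removes the resulting bias by weighting its updates by $1/q_n$. The prices minimize the term

$$\frac1R\sum_{n=1}^N\frac{(1-q_n)a_n^2G_n^2}{q_n}\tag{1}$$

of a convergence bound. Here $R$ is the number of rounds, $a_n$ is the client's weight, and $G_n$ bounds its stochastic gradients.

This design rests on an upper bound for one algorithm, and the bound is far from the usual statistical limit. If a participant computes $E$ gradients of variance $\sigma_n^2$, counting samples only gives a lower bound with $\sigma_n^2/E$ in place of $G_n^2$. The gap is large when the data are heterogeneous or $E$ is large; the experiments of [1] use $E=100$. The server also has options that [1] does not use. It can accept some bias, and it can change its prices after seeing who came and what they sent.

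**Question 1:** *Can adaptive prices, combined with an arbitrary training algorithm, do better than the constant Stackelberg prices?*

The answer depends on what the server remembers. The term (1) arises because some clients come more often than their share and others less often. A server can correct this by recording attendance, or it can prevent it by paying enough to make attendance certain. Memory and money therefore serve the same purpose.

**Question 2:** *What is the smallest error for a given budget and memory, and which prices attain it?*

We answer both questions for stateless clients without intrinsic value, under the assumptions of Section IV-A. Our contributions are the following.

- *Lower Bound for All Adaptive Mechanisms:* Theorem 1 bounds the accuracy of every pricing rule and every training algorithm, biased or not, in terms of budget and memory. It places no limit on computation or on communication within a round.

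- *Sharp Optimality of Constant Prices:* For a fixed noise ratio, many rounds, and memory and normalized budget sublinear in $N$, Theorem 2 shows that the prices of [1] are optimal including the leading constant. This needs a dimension much larger than $\log N$ and a small domain.

- *Tight Budget–Memory Trade-off:* For long enough training and a memory that holds a few models, Theorem 3 gives the minimax error up to a constant factor. Above an explicit threshold, the server improves on the Stackelberg guarantee by rotating a higher price through groups of clients.

- *An Inner-Product Inequality with Hidden Probes:* Lemma 2 extends a known communication bound for estimating correlations to a sender who may secretly read part of the receiver's input. It allows us to treat adaptive prices without losing a logarithm.

## II. Related Works

Inverse-probability weighting goes back to Horvitz and Thompson [2]. Its variance guides client sampling [3], [4], the pricing of survey data [5], [6], and the mechanism of [1]. Recent incentive designs for FL likewise analyze a chosen training algorithm [7], [8]. We are not aware of an earlier lower bound that ranges over both adaptive prices and memory-bounded algorithms.

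The variance due to partial participation can be removed with a stored vector for each client, as in SCAFFOLD [9], MIFA [10] and FedVARP [11]. The last work also saves memory when clients form clusters. Known lower bounds for finite sums hide the index of the sampled function [12], [13], whereas our server sees every identity. The memory bounds of [14] concern the dimension of the model.

The closest model is the random-query model of Raz and Zhan [15], where a memory-bounded program receives random coordinates of its input. They prove quadratic time–space bounds for zero-error computation of XOR and Majority, and Dinur [16] extends these to bounded error, up to logarithms. There the sampling distribution is fixed and the target is a Boolean function. Here the server buys the distribution adaptively, and we seek the estimation error. Serving one group at a time, as in Section V-B, is the natural bounded-memory coupon collector of that model.

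Our lower bound borrows three ideas.

- It combines Fisher information under bit constraints with the van Trees inequality [17], following Barnes, Han and Özgür [18].
- Without probes, Lemma 2 is a second-moment form of the bound of Hadar, Liu, Polyanskiy and Shayevitz [19], which implies the Gap-Hamming bound [20]. Conditioning one input forward and the other backward follows the usual tensorization of such bounds.
- Hiding a small set with a public list of random sets comes from the disjointness protocol of Håstad and Wigderson [21].

Section III sets up the model, and Section IV states the lower bound. Section V gives the matching mechanisms, and Section VI concludes. Proofs are in the Appendix.

## III. Federated Learning and Pricing Model

### A. FL with Randomized Participation and Bounded Memory

The server wants the minimizer $w^*\in\mathbb R^d$ of $F=\sum_{n=1}^Na_nF_n$, where $a_n>0$ and $\sum_na_n=1$. Between rounds it keeps a state of $S\ge1$ bits. Round $r\in\{1,\dots,R\}$ proceeds as follows.

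1. The server posts prices $P_n^r\ge0$, which may depend on its state.
2. Each client $n$ chooses $q_n^r\in[0,1]$ and participates with that probability, using a fresh independent coin.
3. The server learns who participates. It obtains up to $E$ stochastic gradients from each participant, at adaptively chosen points.
4. The server computes its next state.

The output $\hat w$ is a function of the last state. The round number, the problem parameters and a random seed of unlimited length are available for free. Step 3 includes $E$ steps of local SGD. Clients keep no state between rounds, as in the algorithm of [1].

### B. Decision Problems

**1) Clients' Decision Problem:** In each round, client $n$ maximizes $P_n^rq-c_nq^2$ over $q\in[0,1]$. This is the utility of [1] with zero intrinsic value and $q_{n,\max}=1$. The best response is $q_n^r=\min\{1,P_n^r/(2c_n)\}$.

**2) Server's Decision Problem:** A *mechanism* consists of a pricing rule and a training algorithm. Whatever losses and gradient oracles the clients have, its expected payment per round must be at most $B$. Hence

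$$\mathbb E\sum_{r,n}2c_n(q_n^r)^2\le\mathbb E\sum_{r,n}P_n^rq_n^r\le RB.\tag{2}$$

We study the minimax error

$$\mathcal E^*(B,S)=\inf_{\text{mechanisms}}\ \sup_{\text{instances}}\ \mathbb E\|\hat w-w^*\|^2,$$

where the instances are those of Assumption 1 below. For $L$-smooth, $\mu$-strongly convex losses, the minimax optimality gap lies between $\frac\mu2\mathcal E^*$ and $\frac L2\mathcal E^*$.

### C. The Stackelberg Benchmark

Without intrinsic values, the server of [1] minimizes (1) subject to $\sum_n2c_nq_n^2\le B$. Put $\Sigma=\sum_n(2c_na_n^4G_n^4)^{1/3}$. When the cap $q_n\le1$ is inactive, the equilibrium and its value are

$$q_n^*=\sqrt{\frac B\Sigma}\left(\frac{a_n^2G_n^2}{2c_n}\right)^{1/3},\qquad P_n^*=2c_nq_n^*,\qquad \Phi:=\sum_n\frac{a_n^2G_n^2}{q_n^*}=\frac{\Sigma^{3/2}}{\sqrt B}.\tag{3}$$

We call $\Phi/(\mu^2R)$ the *Stackelberg guarantee*.

## IV. Lower Bound for Arbitrary Pricing Mechanisms

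### A. Key Assumptions

Let $\mathcal D$ be the ball of radius $\rho$ around the origin.

**Assumption 1.** *Each $F_n$ is $L$-smooth and $\mu$-strongly convex, and $w^*\in\mathcal D$. Stochastic gradients use fresh randomness, are unbiased, and have variance at most $\sigma_n^2$. On $\mathcal D$ their second moment is at most $G_n^2$. Here $0<\sigma_n\le G_n$.*

**Assumption 2.** *The clients are comparable: $Na_n$, $G_n/G$, $\sigma_n/\sigma$ and $c_n/c$ all lie in $[1/\Lambda,\Lambda]$.*

**Assumption 3.** *For a given $\epsilon\in(0,1/8]$,*

$$4\Big(\sum_na_n^2G_n^2\Big)^{1/2}\le\mu\rho\le\epsilon\min_nG_n,\qquad d\ge\frac2{\epsilon^2}\ln\frac{N+1}\epsilon .$$

Assumption 1 collects the assumptions of [1]. We impose the gradient bound on a ball because no strongly convex function satisfies it everywhere. It already forces $\mu\rho\le\min_nG_n$, and the lower limit on $\mu\rho$ in Assumption 3 is only of order $G/\sqrt N$.

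Throughout, $C$ and the constants in $\asymp$, $\lesssim$ and $O(\cdot)$ depend only on $\Lambda$. We write

$$\bar B=\frac Bc,\quad W=\min\{N,S+\bar B\},\quad\chi=\frac{EG^2}{\sigma^2},\quad\kappa=\frac L\mu,\quad\ell=\ln\big(2NRd\kappa(1+\chi)\big).$$

Assumption 2 gives $\Phi\asymp G^2/\sqrt{N\bar B}$. Informally, $W$ is the number of clients whose attendance the server can control at one time.

### B. Bounded Repetition and Bounded Correlation

We divide training into blocks of consecutive rounds. A participation is a *repeat* if the same client has already participated in that block. The first lemma shows that repeats must be paid for in memory or in money.

**Lemma 1.** *(Repeats under Adaptive Prices) Consider a block of at most $b$ rounds, and let $Q=\mathbb E\sum_{r,n}(q_n^r)^2$, summed over the block. The expected number of repeats is at most $S+2bQ$.*

*Proof.* See Appendix A. ∎

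To improve on inverse-probability weighting, the server must correlate the clients' coins with features of their data that a single update does not reveal. The next lemma limits this ability. A repeat will play the role of a probe.

**Lemma 2.** *(Inner Products with Hidden Probes) Let $\omega_1,\dots,\omega_N,\xi_1,\dots,\xi_N$ be independent random vectors. Let $A_n$ be a function of $\omega_n$ with mean zero and $|A_n|\le1$. Let $\Gamma_n$ be a function of $\xi_n$ that is centered Gaussian with variance at most $\nu$. Let $M'\in\{0,1\}^S$ be such that $(M',\xi)$ is independent of $\omega$.*

*A deterministic procedure receives $(M',\omega)$, adaptively reads $\xi_n$ for the indices $n$ in a set $O$, and outputs $M\in\{0,1\}^S$. Then*

$$\mathbb E\Big(\mathbb E\Big[\sum_nA_n\Gamma_n\,\Big|\,M,M',\xi\Big]\Big)^2\le48\,\nu\,(S+\mathbb E|O|).$$

*Proof.* See Appendix B. ∎

**Remark:** Both terms are needed. Let the $A_n$ be random signs and let each $\Gamma_n$ have variance $\nu$. Sending $S\le N$ of the signs gives $\nu S$. Sending the sign of the partial sum over a fixed $O$ gives at least $2\nu|O|/\pi$.

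### C. Main Lower Bound

**Theorem 1.** *(Lower Bound for All Mechanisms) Under Assumptions 1–3, for all $B>0$, $S\ge1$ and $R\ge1$,*

$$\frac1{\mu^2\mathcal E^*(B,S)}\le(1+C\epsilon)\frac R\Phi+\frac C{\epsilon^5}\,\frac E{\sigma^2}\Big(R\sqrt{\bar BW}+W\Big)+\frac{CN}{G^2}.\tag{4}$$

*Proof.* See Appendix C. ∎

The three terms of (4) are three sources of precision.

- The first is the precision of the Stackelberg guarantee. Adaptive prices and biased estimators leave its leading constant unchanged.
- The second is what the server gains by controlling attendance. Spending the budget on $W$ clients buys about $R\sqrt{\bar BW}$ updates, each with noise variance $\sigma^2/E$.
- The third comes from knowing that $w^*\in\mathcal D$. It is negligible once $R\sqrt{\bar B/N}$, the typical number of participations per client, is large.

## V. Optimal Mechanism Analysis

Both of our mechanisms run projected SGD, and each participant reports the average of $E$ gradients at the current model. We use a standard two-phase step size; compare [22].

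**Lemma 3.** *Under Assumptions 1–3, suppose that each of $T>\lceil2\kappa\ell\rceil$ steps, $T\le R$, has an unbiased estimate of $\nabla F$ with variance at most $V$. Suppose also that each new iterate is displaced within $\mathcal D$ by at most $\rho e^{-6\ell}$. Then projected SGD with suitable step sizes satisfies*

$$\mathbb E\|w_T-w^*\|^2\le\frac V{\mu^2(T-\lceil2\kappa\ell\rceil)}+2\rho^2e^{-4\ell}.$$

*Proof.* See Appendix D. ∎

The permitted displacement lets the server store its iterate in $O(d\ell)$ bits. For $\bar B\le N$, the error rates below are all $\gtrsim\rho^2e^{-\ell}$, so the last term is negligible.

### A. Constant Prices

**Theorem 2.** *(Sharp Optimality of the Stackelberg Prices) Consider a sequence of problems with $N\to\infty$ that satisfy Assumptions 1–3 with fixed $\Lambda$ and $\epsilon\to0$. Suppose that*

$$S\ge Cd\ell,\qquad S+\bar B=o(N/\chi^2),\qquad R\sqrt{\bar B/N}\to\infty,\qquad R/(\kappa\ell)\to\infty.$$

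*Then*

$$\mathcal E^*(B,S)=(1+o(1))\frac\Phi{\mu^2R},$$

*and the constant prices (3) with inverse-probability weights attain this value.*

*Proof.* Assumption 3 eventually holds for any fixed $\epsilon$. For that $\epsilon$, the last two terms of (4), divided by $R/\Phi\asymp R\sqrt{N\bar B}/G^2$, tend to zero. Letting $\epsilon\to0$ afterwards proves the lower bound.

For the upper bound, $q_n^*\asymp\sqrt{\bar B/N}\to0$, so (3) is feasible. Weighting each report by $a_n/q_n^*$ gives an unbiased gradient estimate. By independence, its variance is at most $\sum_na_n^2G_n^2/q_n^*=\Phi$. Apply Lemma 3 with $T=R$. ∎

For example, with $\chi$ and $\kappa$ fixed, the theorem applies to $d=\lceil\ln^2N\rceil$, $\mu\rho=GN^{-1/4}$, $B=c$ and $R=N^2$. It then covers every memory size from $C\ln^3N$ to $o(N)$.

### B. Rotating Prices

With more memory, the server can concentrate its budget on one group of clients at a time and balance attendance within the group. It gives tokens to all members at the same rate and accepts a report only in exchange for a token. When all tokens are used, every member has contributed equally often, and only gradient noise remains. The unused tokens take $O(1)$ bits per member.

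**Theorem 3.** *(Tight Budget–Memory Trade-off) Let Assumptions 1–3 hold with $\epsilon=1/8$. Suppose that $\bar B\le N$, $S\ge Cd\ell$ and $R\sqrt{\bar BW}\ge C\kappa\ell^2N$, for a large enough $C$. Then*

$$\mathcal E^*(B,S)\asymp\frac1{\mu^2R\sqrt{\bar B}}\min\left\{\frac{G^2}{\sqrt N},\ \frac{\sigma^2}{E\sqrt W}\right\}.\tag{5}$$

*A price schedule announced before training attains this rate.*

*Proof.* See Appendix E. ∎

### C. Properties of the Optimal Mechanism

Dividing the Stackelberg guarantee by (5) gives the following.

**Corollary 1.** *Under the conditions of Theorem 3, the best mechanism improves on the Stackelberg guarantee by a factor of order $\max\{1,\chi\sqrt{W/N}\}$.*

These results have four consequences for mechanism design.

- *(Threshold)* The Stackelberg guarantee has the optimal order exactly when $W\lesssim N/\chi^2$.

- *(Exchange rate)* Suppose that $\max\{\bar B,N/\chi^2\}\le S\le N$. Then the order of the error depends on budget and memory only through the product $BS$.

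- *(Adaptivity)* Prices that react to training gain at most a constant factor over prices fixed in advance. Under a fixed schedule, the clients' round-by-round responses are also optimal over the whole horizon.

- *(Other contracts)* The lower bound uses prices in only two ways: $q^r$ is a function of the state and the seed, and the left side of (2) is at most $RB$. It therefore also covers contracts that prescribe $q_n^r$ and merely repay the cost, with $2B$ in place of $B$. In the regime of Theorem 2, such contracts reduce the error by a factor of at most $\sqrt2+o(1)$.

## VI. Conclusion and Future Work

Under the stated assumptions, we determined the minimax error of FL with purchased participation over all adaptive prices and all memory-bounded algorithms. The prices of [1] are asymptotically optimal for a server with little memory and a small budget. Above the threshold $W\asymp N/\chi^2$, rotating prices achieve the largest possible improvement up to a constant.

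The results do not cover intrinsic values, under which a client's response depends on the training algorithm. They also leave open exact gradients, widely differing clients, and dimensions below $\log N$. The assumption of stateless clients matters, because clients with memory could count their own tokens.

## Appendix

### A. Proof of Lemma 1

Condition on the seed. Within the block, let $k_n^r$ count the participations of client $n$ before round $r$, and let $p_n^r=\sum_{r'<r}q_n^{r'}$. Fix $z\in[0,1]^N$. Since $e^t-1\le2t$ on $[0,1]$, the process $\exp\sum_nz_n(k_n^r-2p_n^r)$ is a supermartingale starting at one.

In a given round, the vector $z_n^r=\min\{1,bq_n^r\}$ takes at most $2^S$ values. Summing the exponential moments over these values and applying Jensen's inequality gives

$$\mathbb E\sum_nz_n^r(k_n^r-2p_n^r)\le S.$$

By considering whether $bq_n^r\le1$, we have $q_n^r\mathbf 1[k_n^r\ge1]\le z_n^rk_n^r/b+b(q_n^r)^2$. The expected number of repeats in round $r$ is therefore at most

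$$\frac Sb+\mathbb E\sum_n\big(2q_n^rp_n^r+b(q_n^r)^2\big).$$

Sum over $r$ and use $\sum_r2q_n^rp_n^r\le(\sum_rq_n^r)^2\le b\sum_r(q_n^r)^2$. ∎

### B. Proof of Lemma 2

Entropies are in nats. Write $T=\sum_nA_n\Gamma_n$.

*Step 1: Hiding the probes.* Let $J_1,J_2,\dots$ be independent uniform subsets of $\{1,\dots,N\}$, independent of everything else. Let $K$ be the first index with $J_K\cap O=\emptyset$, and put $J=J_K$. Given $(\omega,\xi,M')$, the set $J$ is a uniform subset of $O^c$, and $K$ has mean $2^{|O|}$. Comparing the law of $K$ with the weights $6/(\pi^2k^2)$ gives

$$H(K)\le2\,\mathbb E\ln K+\tfrac12\le2\,\mathbb E|O|+\tfrac12 .$$

Let $\Pi=((J_k)_k,M',K,M,\xi_{J^c})$. Fix the list and a value $m'$ of $M'$. The event $\{K=k,M=m\}$ is then determined by $(\omega,\xi_{J_k^c})$. Indeed, it fails if the procedure asks for an index in $J_k$, and otherwise these variables determine the whole run.

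Hence the conditional density of $(\omega,\xi_J)$ given $\Pi$, relative to its product law, is a function of $\omega$ times $\Pr(M'=m'\mid\xi)$. So **$\omega$ and $\xi$ are independent given $\Pi$**. Moreover, $O$ and $\xi_O$ are functions of $(\Pi,\omega)$.

*Step 2: Halving the sum.* Define

$$T'=\sum_{n\in J}A_n\Gamma_n+\frac12\sum_{n\in O}A_n\Gamma_n=\frac T2+\frac12\sum_{n\notin O}s_nA_n\Gamma_n,$$

where $s_n=2\cdot\mathbf 1[n\in J]-1$. Given $(\omega,\xi,M')$, the $s_n$ with $n\notin O$ are independent fair signs. Thus

$$\mathbb E[T\mid M,M',\xi]=2\,\mathbb E[T'\mid M,M',\xi].$$

Since $\mathbb ET^2=\sum_n\mathbb EA_n^2\Gamma_n^2$, we also have

$$\mathbb ET'^2=\mathbb E\sum_{n\in J}A_n^2\Gamma_n^2+\frac14\,\mathbb E\sum_{n\in O}A_n^2\Gamma_n^2.\tag{6}$$

By Jensen's inequality, it suffices to prove $\mathbb E(\mathbb E[T'\mid\Pi,\xi])^2\le12\nu(S+\mathbb E|O|)$.

*Step 3: An unpredictable component.* For $n\in J$, put

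$$\hat A_n=\mathbb E[A_n\mid\Pi,\omega_{<n}],\qquad\hat\Gamma_n=\mathbb E[\Gamma_n\mid\Pi,\xi_{>n}],\qquad\Delta_n=(A_n-\hat A_n)(\Gamma_n-\hat\Gamma_n).$$

Given $\Pi$, the independence in Step 1 has three consequences.

- $\Delta_n$ is orthogonal to every function of $\omega$ alone and every function of $\xi$ alone.
- For $l\in J\setminus\{n\}$, it is orthogonal to $A_l\Gamma_l$ and to $\Delta_l$. The $\omega$-factor has mean zero if $l<n$, and the $\xi$-factor has mean zero if $l>n$.
- $\mathbb E[\Delta_nA_n\Gamma_n\mid\Pi]=\mathbb E[\Delta_n^2\mid\Pi]=\mathbb E[A_n^2-\hat A_n^2\mid\Pi]\;\mathbb E[\Gamma_n^2-\hat\Gamma_n^2\mid\Pi]$.

So $\Delta=\sum_{n\in J}\Delta_n$ is orthogonal to all functions of $(\Pi,\xi)$, and $\mathbb ET'\Delta=\mathbb E\Delta^2=\mathbb E\sum_{n\in J}\Delta_n^2$. Bessel's inequality, (6) and $|A_n|\le1$ give

$$\mathbb E(\mathbb E[T'\mid\Pi,\xi])^2\le\mathbb ET'^2-\mathbb E\Delta^2\le\mathbb E\sum_n\lambda_n\Gamma_n^2+\mathbb E\sum_{n\in J}\hat\Gamma_n^2.\tag{7}$$

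Here $\lambda_n=\hat A_n^2$ on $J$, $\lambda_n=1$ on $O$, and $\lambda_n=0$ elsewhere.

*Step 4: Information bounds.* The vector $\omega$ is independent of the list and of $(M',\xi)$. Pinsker's inequality and the chain rule therefore give

$$\mathbb E\sum_{n\in J}\hat A_n^2\le2I(\omega;\Pi)\le2H(K,M)\le3S+4\,\mathbb E|O|.\tag{8}$$

Let $\mathbb E^0$ refer to the same experiment with $M'$ uniform and independent of all other inputs. The true law has density at most $2^S$ relative to this one. Thus every integrable $X$ satisfies

$$\mathbb EX\le S+\ln\mathbb E^0e^X.\tag{9}$$

Keep the functions $\hat A_n,\hat\Gamma_n$ as defined above, and set them to zero where the true law leaves them undefined. Under $\mathbb E^0$, the vector $\xi_J$ has its original product law given $(\Pi,\omega)$. Each probed $\xi_n$ also has its original law when it is read.

First take $X=\sum_n\lambda_n(\Gamma_n^2/(4\nu)-1/2)$. For $\lambda\in[0,1]$,

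$$\mathbb Ee^{\lambda\Gamma_n^2/(4\nu)}\le(1-\lambda/2)^{-1/2}\le e^{\lambda/2}.$$

Integrating out $\xi_J$, and then the probes from last to first, gives $\mathbb E^0e^X\le1$. By (8) and (9),

$$\mathbb E\sum_n\lambda_n\Gamma_n^2\le2\nu\,\mathbb E\sum_n\lambda_n+4\nu S\le10\nu(S+\mathbb E|O|).$$

Next take $X=\nu^{-1}\sum_{n\in J}(\hat\Gamma_n\Gamma_n-\hat\Gamma_n^2/2)$. Given $\Pi$, the coefficient $\hat\Gamma_n$ depends only on $\xi_{>n}$. Integrating in increasing order of $n$ gives $\mathbb E^0e^X\le1$. Under the true law, $\mathbb EX=\mathbb E\sum_{n\in J}\hat\Gamma_n^2/(2\nu)$. Hence $\mathbb E\sum_{n\in J}\hat\Gamma_n^2\le2\nu S$.

Substituting both bounds into (7) completes the proof. ∎

### C. Proof of Theorem 1

*Step 1: Hard instances.* Set

$$u_n=\frac{(2c_na_nG_n^4)^{1/3}}\Sigma,\qquad\zeta_n=(1-4\epsilon)G_n,\qquad\theta_0=\frac{\mu\rho}{2\max_nu_n}.$$

Then $\sum_na_nu_n=1$, $u_n\asymp1$ and $\sum_nu_n^4/(2c_nG_n^4)=\Sigma^{-3}$.

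Draw independent $x_n\sim\mathcal N(0,\zeta_n^2I/d)$. For $\theta\in[-\theta_0,\theta_0]^d$, let

$$m_n=x_n+\frac{u_n\theta}{\sqrt d},\qquad F_n(w)=\frac\mu2\|w\|^2-\langle m_n,w\rangle,$$

with gradient noise $\mathcal N(0,\epsilon^2\sigma_n^2I/d)$. Then $\mu w^*=\sum_na_nx_n+\theta/\sqrt d$.

Call $x$ *good* if $\|x_n\|\le(1+\epsilon)\zeta_n$ for all $n$ and $\|\sum_na_nx_n\|\le\mu\rho/2$. By Gaussian concentration of the norm and Assumption 3, this fails with probability at most $(N+1)e^{-\epsilon^2d/2}\le\epsilon$.

For good $x$ and every $\theta$, we have $w^*\in\mathcal D$. On $\mathcal D$,

$$\|\nabla F_n\|\le\tfrac32\mu\rho+(1-3\epsilon)G_n\le(1-\tfrac32\epsilon)G_n.$$

Since $(1-\frac32\epsilon)^2+\epsilon^2\le1$, Assumption 1 holds.

Every gradient query, at any point, is equivalent to a noisy copy of $m_n$. The deviations of $E$ such copies from their average are independent of that average, and their law does not depend on $m_n$. We include them in the seed. A participation then delivers one sample from $\mathcal N(m_n,\eta_n^2I/d)$, where $\eta_n^2=\epsilon^2\sigma_n^2/E$. Put

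$$\nu=\max_n\frac{u_n^2}{\eta_n^2}\lesssim\frac E{\epsilon^2\sigma^2}.$$

*Step 2: Reduction to Fisher information.* Give the coordinates of $\theta$ independent densities $\theta_0^{-1}\cos^2(\pi t/(2\theta_0))$. For this prior and a smooth model with Fisher information $\mathcal I(t)$, the van Trees inequality [17] says that every estimator has Bayes squared error at least $1/(\mathbb E\mathcal I+\pi^2/\theta_0^2)$.

Let $\mathcal I_i(x,\theta)$ be the Fisher information about $\theta_i$ in the seed and the final state. Suppose that $\mathbb E_x\mathcal I_i(x,\theta)\le\bar{\mathcal I}$ for all $i$ and $\theta$. Then some good $x$ satisfies

$$\frac1d\sum_i\mathbb E_\theta\mathcal I_i(x,\theta)\le\frac{\bar{\mathcal I}}{1-\epsilon}.$$

Fix this $x$. Apply the van Trees inequality to each coordinate of the estimator $\sqrt d(\mu\hat w-\sum_na_nx_n)$, revealing the other coordinates of $\theta$. By convexity of $t\mapsto1/t$, the worst-case error $\mathcal E$ of the mechanism satisfies

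$$\frac1{\mu^2\mathcal E}\le\frac{\bar{\mathcal I}}{1-\epsilon}+\frac{\pi^2}{\theta_0^2}\le\frac{\bar{\mathcal I}}{1-\epsilon}+\frac{CN}{G^2}.\tag{10}$$

From now on, fix $i$, $\theta$ and the seed, and keep $x$ random. Split the rounds into $\lceil R/b\rceil$ blocks of length at most $b$. Given $x$, the states at the ends of blocks form a Markov chain. Its transition probabilities are Gaussian integrals, so they are smooth in $\theta$. The information in the final state is at most the sum of the second moments of the transition scores.

*Step 3: The score of one block.* Let $M'$ and $M$ be the states before and after a block. We generate the block as follows.

- Draw samples $y_{n,1},\dots,y_{n,b}$ in advance. The $k$-th participation of client $n$ delivers $y_{n,k}$.
- Draw independent standard exponential variables $\tau_n$. Client $n$ first participates in the first round $r$ with $\sum_{r'\le r}\ln\frac1{1-q_n^{r'}}\ge\tau_n$, where the sum runs within the block.
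- Use independent uniform variables to decide later participations.

By memorylessness, this gives the correct law. Let $\omega_n$ collect $\tau_n$ and the uniform variables of client $n$. Let $\mathcal V$ be the set of clients who participate in the block. The *history* consists of $M'$, the attendance record, the delivered samples and $(\tau_n)_{n\in\mathcal V}$.

The score of a sample is

$$\beta_{n,k}=u_n\sqrt d\,(y_{n,k}-m_n)_i/\eta_n^2 .$$

Given $x$, it is centered with variance at most $\nu$. Given $x$ and the history, undelivered samples keep their law and are independent of $\omega$. Write $\mathsf P=\mathbb E[\,\cdot\mid M,M',x]$, and let $Z$ be the sum of the delivered scores. The transition score is then $\mathsf PZ$.

Split $\beta_{n,1}=\bar\beta_n+\Gamma_n$, where $\bar\beta_n=\mathbb E[\beta_{n,1}\mid y_{n,1}]$. Both parts are centered Gaussians with variance at most $\nu$, and $\Gamma_n$ is independent of $y_{n,1}$. The variance of $\bar\beta_n$ is

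$$j_n=\frac{u_n^2}{\zeta_n^2+\eta_n^2}\le(1+C\epsilon)\frac{u_n^2}{G_n^2}.$$

Define $A_n=1-e^\epsilon\mathbf 1[\tau_n>\epsilon]$. It has mean zero, $|A_n|\le1$, and its two values differ by $e^\epsilon$. For $n\notin\mathcal V$, the product $A_n\beta_{n,1}$ has mean zero given $x$ and the history. Adding these products to $Z$ gives

$$\mathsf PZ=\mathsf PZ'+\mathsf P\sum_nA_n\bar\beta_n+\mathsf P\sum_nA_n\Gamma_n,\tag{11}$$

where

$$Z'=e^\epsilon\sum_{n\in\mathcal V:\ \tau_n>\epsilon}\beta_{n,1}+\sum_{\text{repeats}}\beta_{n,k}.$$

*Step 4: The three terms.* Let $Q$ be as in Lemma 1.

*First term.* If $n\in\mathcal V$ and $\tau_n>\epsilon$, then

$$\sum_rq_n^r\ge1-\prod_r(1-q_n^r)\ge1-e^{-\epsilon}\ge\epsilon/2.$$

Thus $b\sum_r(q_n^r)^2\ge\epsilon^2/4$, and the expected number of such clients is at most $4bQ/\epsilon^2$. Each coefficient in $Z'$ is determined before its sample is read, so the summands are martingale differences given $x$. With Lemma 1, this gives

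$$\mathbb EZ'^2\le C\epsilon^{-2}\nu(S+bQ).\tag{12}$$

*Second term.* Let $\mathcal G_r$ be generated by $x$, all the samples, and the history through round $r$. Put $\alpha_n^r=\mathbb E[A_n\mid\mathcal G_r]$, which is zero at the start of the block. Given $\mathcal G_{r-1}$, the increments $\alpha_n^r-\alpha_n^{r-1}$ are centered and independent across clients.

The increment is zero for a client who has already participated. For any other client, it takes one fixed value unless that client participates in round $r$. Its conditional variance is therefore at most $e^{2\epsilon}q_n^r$. Summing these variances up to each client's first participation gives

$$\mathbb E\Big(\mathsf P\sum_nA_n\bar\beta_n\Big)^2\le e^{2\epsilon}\,\mathbb E\sum_{n\in\mathcal V}\bar\beta_n^2.$$

The set $\mathcal V$ may depend on $x$ through $M'$. To handle this, use the change of measure (9), in which $M'$ is made uniform and independent. Under that law, $y_{n,1}$ has its unconditional distribution when it is delivered. Also

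$$\mathbb Ee^{\epsilon\bar\beta_n^2/(2\nu)}=(1-\epsilon j_n/\nu)^{-1/2}\le\exp\frac{\epsilon j_n}{2\nu(1-\epsilon)}.$$

Hence $X=\frac\epsilon{2\nu}\sum_{n\in\mathcal V}\big(\bar\beta_n^2-\frac{j_n}{1-\epsilon}\big)$ satisfies $\mathbb E^0e^X\le1$, and so $\mathbb EX\le S$. Since $\Pr(n\in\mathcal V)\le\mathbb E\sum_rq_n^r$,

$$\mathbb E\Big(\mathsf P\sum_nA_n\bar\beta_n\Big)^2\le(1+C\epsilon)\,\mathbb E\sum_{r,n}q_n^rj_n+\frac{C\nu S}\epsilon.\tag{13}$$

*Third term.* Condition on all first samples $(y_{n,1})_n$, and put $\xi_n=(x_n,y_{n,2},\dots,y_{n,b})$. The $\xi_n$ remain independent, $\Gamma_n$ is a centered Gaussian function of $\xi_n$, and $(M',\xi)$ is independent of $\omega$. The block can be run from $(M',\omega)$, reading $\xi_n$ only when client $n$ participates for the second time. Lemmas 2 and 1 give

$$\mathbb E\Big(\mathsf P\sum_nA_n\Gamma_n\Big)^2\le96\,\nu(S+bQ).\tag{14}$$

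*Step 5: Summing over blocks.* Combine (11)–(14), using $(s+t)^2\le(1+\epsilon)s^2+(1+1/\epsilon)t^2$ with $s$ the second term. This gives

$$\mathbb E(\mathsf PZ)^2\le(1+C\epsilon)\,\mathbb E\sum_{r,n}q_n^r\frac{u_n^2}{G_n^2}+\frac{C\nu}{\epsilon^3}(S+bQ).$$

Sum over the blocks and average over the seed. By (2), the values of $Q$ add up to $O(R\bar B)$. By (2) and Cauchy–Schwarz, over all rounds,

$$\mathbb E\sum_{r,n}q_n^r\frac{u_n^2}{G_n^2}\le\sqrt{RB}\,\sqrt{R\Sigma^{-3}}=\frac R\Phi .$$

We may therefore take

$$\bar{\mathcal I}=(1+C\epsilon)\frac R\Phi+\frac{C\nu}{\epsilon^3}\Big(S\Big\lceil\frac Rb\Big\rceil+bR\bar B\Big).$$

If $S+\bar B\le N$, choose $b=\lceil\sqrt{S/\bar B}\rceil$. The last bracket is then at most $3R\sqrt{\bar BW}+W$.

Otherwise $W=N$. In that case we bound the information by that of all delivered samples, which is at most $\nu\,\mathbb E\sum_{r,n}q_n^r\lesssim\nu R\sqrt{N\bar B}$.

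In both cases (10) gives (4). ∎

### D. Proof of Lemma 3

Start at $w_0=0$ and write $e_t=\mathbb E\|w_t-w^*\|^2$. An exact gradient step of size $\gamma\le1/L$ contracts the distance to $w^*$ by $1-\gamma\mu$, and projection does not increase it. Without displacement,

$$e_t\le(1-\gamma_t\mu)^2e_{t-1}+\gamma_t^2V.$$

Use $\gamma=1/L$ for the first $T_1=\lceil2\kappa\ell\rceil$ steps. This gives $e_{T_1}\le\rho^2e^{-4\ell}+V/(\mu L)$.

At step $T_1+t$, use $\gamma=1/(\mu(t+\kappa))$. Then

$$(t+\kappa)^2e_{T_1+t}\le(t+\kappa-1)^2e_{T_1+t-1}+V/\mu^2.$$

Telescoping gives $e_T\le\rho^2e^{-4\ell}+V/(\mu^2(T-T_1+\kappa))$.

Each displacement adds at most $4\rho^2e^{-6\ell}$ to the recursion. The contraction factors are at most one, so the total addition is at most $4R\rho^2e^{-6\ell}\le\rho^2e^{-4\ell}$. ∎

### E. Proof of Theorem 3

The hypotheses give $W\le N\le R\sqrt{\bar BW}\le R\sqrt{\bar BN}$. Theorem 1 then implies

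$$\frac1{\mu^2\mathcal E^*}\lesssim R\sqrt{\bar B}\left(\frac{\sqrt N}{G^2}+\frac{E\sqrt W}{\sigma^2}\right),$$

which is the lower bound.

For the upper bound, put $B'=\bar B/(2\Lambda)\le N/2$ and $g=\min\{N,\lfloor S/6\rfloor\}$. Any levels with $\sum_n(q_n^r)^2\le B'$ in every round can be bought within the budget, at prices $2c_nq_n^r$.

*Constant prices.* Take $q_n^r=\sqrt{B'/N}$ and use inverse-probability weights. Then $V\lesssim G^2/\sqrt{N\bar B}$ and $T=R\ge C\kappa\ell^2$. Lemma 3 gives the first rate in (5). For the second rate, we distinguish two cases.

*Case 1: $B'\ge g$.* Here $W\asymp B'$. Split the clients into groups of at most $\lfloor B'\rfloor$, and buy $q=1$ from one group per round. One sweep through the groups, at a fixed model, gives an unbiased gradient with $V\lesssim\sigma^2/(NE)$. There are $T\gtrsim R\sqrt{\bar BW}/N$ sweeps, so Lemma 3 gives the second rate.

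*Case 2: $B'<g$.* Here $W\asymp g$. Put $q=\sqrt{B'/g}$ and $h=\lceil8\ell\rceil$, and call $\lceil3/q\rceil$ consecutive rounds a *slot*. In each sweep, the server holds the model fixed and serves $\lceil N/g\rceil$ groups of at most $g$ clients in turn.

1. It buys level $q$ from the current group for $2h$ slots, and offers price zero to everyone else.
2. At the start of each of the first $h$ slots, it credits one token to every member.
3. When a member $n$ who holds a token participates, the server removes a token and adds $a_n/h$ times the report to a running sum. Other reports are paid for and discarded.

The server aborts and outputs $0$ if more than $g+h$ tokens remain at the end of a slot, or if any token remains after the group's last slot.

To bound the probability of aborting, fix a client. Let $D_j$ be its token count after slot $j\le h$, and let $X_j$ count its participations in that slot. Then

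$$D_j=(D_{j-1}+1-X_j)_+,\qquad\mathbb E2^{-X_j}\le e^{-3/2}<\tfrac14.$$

Thus $\mathbb E2^{D_j}\le1+\frac12\mathbb E2^{D_{j-1}}$, and induction gives $\mathbb E2^{D_j}\le2$. The clients' counts are independent, so their total exceeds $g+h$ with probability at most $2^{-h}$. The counts can only fall during the last $h$ slots, and a given client still holds a token after them with probability at most $4^{-h}$.

By a union bound, the server aborts with probability at most $2NR\,2^{-h}\le e^{-4\ell}$. This adds at most $\rho^2e^{-4\ell}$ to the error.

Aborting depends only on the participation coins. Given that it does not occur, each sweep uses exactly $h$ reports from every client. The gradient estimate is then unbiased, with $V\lesssim\sigma^2/(NhE)$. A sweep lasts at most $16hN/\sqrt{gB'}$ rounds, so $T\gtrsim R\sqrt{\bar BW}/(hN)$. The condition on $R$ makes $T\ge2\lceil2\kappa\ell\rceil$, and Lemma 3 gives the second rate.

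*Memory.* Written in unary with separators, the token counts take at most $3g+h\le S/2+h$ bits.

In both cases we must also store the running sum. Project each report onto the ball of radius $H=Ge^{C\ell}$, and round after each addition. The projection does not increase the variance, and it moves the mean by at most $G_n^2/H$. Assumption 3 gives $\rho\gtrsim G/(\mu\sqrt N)$. So with $O(d\ell)$ bits, this bias and all rounding errors together displace each iterate by at most $\rho e^{-6\ell}$, as Lemma 3 allows. Since $S\ge Cd\ell$, the whole state fits in $S$ bits. ∎
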